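\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\mc}{\mathcal}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\Large\bf A Short Proof of the Stability Criterion for the\\ Friedkin-Johnsen Model with Memory\\ and Higher-Order Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Friedkin-Johnsen model with memory and multi-hop influence (FJ-MM) describes finitely many agents who average their innate opinions with current and past opinions, using constant nonnegative weights. For memory of depth two, Raineri, Zino and Proskurnikov proved that three properties are equivalent: the model is exponentially stable, its memoryless comparison model is exponentially stable, and every agent has a walk to an agent anchored to its innate opinion. The two models then converge to the same equilibrium. We give a short proof of this theorem from the definitions, valid for every finite depth of memory. We set all innate opinions to $0$, start all agents at $1$, and observe which opinions drop below $1$. This one trajectory yields both directions of the criterion, for both models. The proof needs no augmented state, no Perron-Frobenius theory, and no prior result on the memoryless model.
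\end{abstract}

\section{Introduction}

Many models of opinion formation are built on repeated averaging over a directed graph of social influence; see~\cite{tutorial} for an introduction. A basic question about such a model is whether the group forgets its initial opinions, and whether this can be decided from the graph alone.

\subsection*{The Friedkin-Johnsen (FJ) Model}

In the FJ model~\cite{FJ99}, an agent may include a fixed innate opinion in each average that it forms. We call such an agent \emph{anchored}. The model is exponentially stable exactly when every agent has a walk to an anchored one~\cite{Frasca,Parsegov}.

There are several ways to reach this criterion. One follows a largest entry of an eigenvector along a walk, as in the theory of diagonal dominance~\cite{Taussky,AF}. Another derives sufficiency from a convergence theorem for averaging inequalities~\cite{PC}, and also handles constant communication delays~\cite[Lemma~7]{PCC}. A third tracks the rows of a matrix power whose sums are less than one~\cite{PTCF,Azimzadeh}.

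\subsection*{The Model Under Study}

The FJ-MM model of Raineri, Zino and Proskurnikov~\cite{RZP} admits past opinions into the average, whether remembered or relayed by intermediaries. Their main result~\cite[Theorem~1]{RZP} treats memory of depth two. It says that stability and equilibrium are those of a \emph{comparison} model, obtained by deleting the time lags, and that stability is decided by the union of the influence graphs.

Their proof has two layers. The first doubles the state and uses the Perron-Frobenius theorem to reduce the FJ-MM to the comparison model, in line with the theory of positive delay systems~\cite{LYW}. The second is the FJ criterion, which is quoted from the literature.

\subsection*{Structure and Contributions of the Paper}

We show that the reduction is unnecessary. The graph criterion can be proved in a few lines for the recursion with lags, and the comparison model is then a special case. The argument rests on one fact: an average of numbers in $[0,1]$ is below $1$ exactly when some number with positive weight is below $1$.

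The idea of propagating this strict inequality comes from the memoryless theory, and the closest earlier works are~\cite{PTCF} and~\cite{Azimzadeh}. Comparison with a solution of constant history is a standard device for positive delay systems~\cite{LYW,AitRami}. Our contribution is to combine the two into a single argument for the whole theorem.

Section~\ref{sec.setup} defines the model, which has finitely many agents, constant nonnegative weights and finite memory. Section~\ref{sec.stab} proves the theorem and compares the proof with the alternatives. Section~\ref{sec.rate}, which the proof does not use, obtains bounds on the convergence rate from the same trajectory. Section~\ref{sec.concl} contains closing comments.

\section{Model Definition and Framework}\label{sec.setup}

\subsection{Preliminaries and Notation}

The agents form the set $\mc V=\{1,\dots,n\}$, $n\geq1$. We write $\zero$ and $\one$ for the vectors of zeros and ones, and read inequalities entry by entry. The symbol $\|\cdot\|$ stands for the maximum norm and its induced matrix norm, and $\rho(\cdot)$ for the spectral radius. A matrix $W\geq0$ is \emph{stochastic} if $W\one=\one$.

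The graph $\mc G[W]$ on $\mc V$ has an arc $i\to j$ whenever $w_{ij}>0$. A set of nodes is \emph{globally reachable} if every node has a walk to it, walks with no arcs being allowed. Such a set is necessarily non-empty.

\subsection{The FJ and FJ-MM Models}

\begin{definition}[FJ-MM~\cite{RZP}]\label{def.model}
Fix an integer $L\geq1$, a vector $s\in\mathbb R^n$ of innate opinions, and a diagonal matrix $\Lambda$ with $\lambda_{ii}\in[0,1]$. Let $W^{(1)},\dots,W^{(L)}$ be nonnegative $n\times n$ matrices with stochastic sum $\hat W$. The FJ-MM of depth $L$ is the recursion
\begin{equation}\label{eq.mm}
x(t)=\Lambda\sum_{\ell=1}^{L}W^{(\ell)}x(t-\ell)+(I-\Lambda)s,\qquad t\geq1,
\end{equation}
started from an arbitrary \emph{history} $x(1-L),\dots,x(0)$. Its \emph{comparison system} is the FJ model
\begin{equation}\label{eq.comp}
x(t)=\bar Ax(t-1)+(I-\Lambda)s,\qquad \bar A:=\Lambda\hat W.
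\end{equation}
The set of anchored agents is $\hat{\mc V}:=\{i:\lambda_{ii}<1\}$.
\end{definition}

A solution with $s=\zero$ is called \emph{unforced}. The difference of two solutions with the same $s$ is unforced, so stability has its usual meaning.

\begin{definition}
The system~\eqref{eq.mm} is \emph{exponentially stable} if there are $C>0$ and $r\in(0,1)$ such that $\|e(t)\|\leq Cr^t$ for all $t\geq0$ and every unforced solution $e$ whose history has entries in $[-1,1]$.
\end{definition}

\begin{remark}[Order Is Preserved]\label{rem.order}
If two unforced solutions satisfy $e(t)\leq f(t)$ on the history, they do so for all $t$. This follows by induction, since the coefficients in~\eqref{eq.mm} are nonnegative.
\end{remark}

\section{Asymptotic Stability Criterion}\label{sec.stab}

\subsection{Stability Criteria}

The case $L=2$ of the following statement is~\cite[Theorem~1]{RZP}.

\begin{theorem}\label{th.main}
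For the model of Definition~\ref{def.model}, each of these conditions implies the other two:
\begin{itemize}
\item[(i)] system~\eqref{eq.mm} is exponentially stable;
\item[(ii)] system~\eqref{eq.comp} is exponentially stable, i.e., $\rho(\bar A)<1$;
\item[(iii)] $\hat{\mc V}$ is non-empty and globally reachable in $\mc G[\hat W]$, as happens, for instance, when $\lambda_{ii}<1$ for all $i$.
\end{itemize}
Under these conditions, both systems have the unique equilibrium
\begin{equation}\label{eq.equil}
\bar x=(I-\bar A)^{-1}(I-\Lambda)s,
\end{equation}
and every solution of either system converges to it.
\end{theorem}

\begin{proof}
Let $p$ be the unforced solution of~\eqref{eq.mm} with history $\one,\dots,\one$. For $t\geq1$,
\[
p_i(t)=(1-\lambda_{ii})\cdot0+\sum_{j,\ell}\lambda_{ii}w^{(\ell)}_{ij}\,p_j(t-\ell)
\]
is a weighted average of $0$ and earlier values. Hence all values of $p$ lie in $[0,1]$, and for $t\geq1$
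\begin{equation}\label{eq.key}
p_i(t)<1\iff i\in\hat{\mc V},\ \text{ or }\ p_j(t-\ell)<1\text{ for some }j,\ell\text{ with }w^{(\ell)}_{ij}>0.
\end{equation}

\textbf{(i) implies (iii).} Given $i$, stability provides a time $t\geq1$ with $p_i(t)<1$. Apply~\eqref{eq.key} repeatedly from left to right. Each application either stops in $\hat{\mc V}$ or moves along an arc to an earlier value below $1$. The process cannot enter the history, where all values equal $1$. So it stops, having traced a walk from $i$ to $\hat{\mc V}$.

\textbf{(iii) implies (i).} If $i$ has a walk of $d$ arcs to $\hat{\mc V}$, then $p_i(t)<1$ for all $t>dL$. This follows by induction on $d$, reading~\eqref{eq.key} from right to left and using $\ell\leq L$. Every node has such a walk with $d\leq n-1$. Thus some $\theta\in(0,1)$ bounds the finitely many entries of $p(nL-L+1),\dots,p(nL)$. In other words, $p(t+nL)\leq\theta p(t)$ on the history, and therefore for all $t$, by Remark~\ref{rem.order}. By the same remark, every unforced solution $e$ with history in $[-1,1]$ satisfies
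\begin{equation}\label{eq.decay}
\pm e(t)\leq p(t)\leq\theta^{\lfloor t/(nL)\rfloor}\one,\qquad t\geq0.
\end{equation}
This is (i), with $C=1/\theta$ and $r=\theta^{1/(nL)}$.

\textbf{(ii) is equivalent to (iii).} System~\eqref{eq.comp} is itself an FJ-MM, of depth $1$, with the same $\hat W$ and $\hat{\mc V}$. The equivalence just proved applies to it.

\textbf{The equilibrium.} A constant $x$ solves either system exactly when $(I-\bar A)x=(I-\Lambda)s$. For $s=\zero$, stability forces $x=\zero$. So $I-\bar A$ is invertible and~\eqref{eq.equil} is the only equilibrium. For any solution of either system, $x(t)-\bar x$ is unforced and hence tends to zero.
\end{proof}

\begin{remark}[The Spectral Form of (ii)]
Writing (ii) as $\rho(\bar A)<1$ is standard, and here it too can be checked directly. If~\eqref{eq.comp} is exponentially stable, then $\bar A^t\to0$, so all eigenvalues have modulus below $1$. Conversely, since $\bar A\one\leq\one$, the nonnegative vectors $\bar A^t\one$ decrease to a fixed vector of $\bar A$, which is $\zero$ if $\rho(\bar A)<1$. These vectors form the trajectory $p$ of~\eqref{eq.comp}, and $p(t)\to\zero$ is all that we used to derive (iii).
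\end{remark}

\subsection{An Example}

The proof shows that under (iii) all $nL$ stored values of $p$ are below $1$ after $nL$ steps. In general, fewer steps do not suffice.

\begin{example}\label{ex.cycle}
Let $W^{(L)}$ be the permutation matrix of the cycle $n\to n-1\to\dots\to1\to n$, and let the other $W^{(\ell)}$ vanish. Take $\lambda_{11}=\sigma\in(0,1)$ and $\lambda_{ii}=1$ for $i>1$. Then $p_n(t)=1$ for all $t\leq(n-1)L$, so a value $1$ is still in memory at time $nL-1$. Every unforced solution satisfies $e(t+nL)=\sigma e(t)$. Hence, with $\theta=\sigma$, the bound on $p$ in~\eqref{eq.decay} is attained at all multiples of $nL$.
\end{example}

\subsection{Comparison with Other Proofs}

We compare proofs by their steps and prerequisites, counting the results that they quote. The shortest alternatives known to us are the following. The last two have to be assembled from results on related problems.

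\emph{Reduction to the FJ model.} The proof in~\cite{RZP} forms a block companion matrix and bounds its spectral radius by $1$. It applies the Perron-Frobenius theorem to this matrix and to $\bar A$, and compares their fixed vectors. This gives the equivalence of (i) and (ii), after which the FJ criterion is still needed. Our argument has only the steps that it would need for that last criterion alone.

\emph{Diagonal dominance.} One can take a complex eigenvector of the companion matrix, eliminate its delayed blocks, and examine an entry of largest modulus. This is done in~\cite[Lemma~1]{SMS} for a model with memory in which every row is a strict contraction. Under (iii), one must also follow that entry along a walk, as in~\cite[Lemma~3.2]{AF}. It then remains to construct a non-decaying solution when (iii) fails, and to pass from eigenvalues to exponential decay by a result such as the Jordan form or Gelfand's formula. We keep only the walk. Necessity comes from the same equivalence~\eqref{eq.key}, and decay comes from Remark~\ref{rem.order}.

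\emph{Row sums of matrix powers.} For $L=1$, the vector $p(t)$ lists the row sums of $\bar A^t$. Then~\eqref{eq.key} is essentially~\cite[Lemma~2.10(ii),(iii)]{Azimzadeh}, a qualitative form of~\cite[Lemma~13]{PTCF}, and we claim no new idea in that case. Those results concern products of matrices. To obtain Theorem~\ref{th.main} from them, one must add either the reduction above or a comparison of walks in the $nL$-node companion graph with walks in $\mc G[\hat W]$. Stating~\eqref{eq.key} for a trajectory removes that step, along with the lemmas on products.

\section{Convergence Rate}\label{sec.rate}

Let $\bar A_d$ be the nonnegative $nL\times nL$ companion matrix, which advances the stacked vector $(e(t-L+1),\dots,e(t))$ of an unforced solution by one step. In this section only, we use Gelfand's formula: $\rho(M)=\lim_{k\to\infty}\|M^k\|^{1/k}$ for every square matrix $M$~\cite{HJ}.

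For $L=2$, the lower bound below is~\cite[Proposition~2]{RZP}. The upper bound is of a kind familiar from asynchronous iterations~\cite{Baudet,FeyzJoh}. Both can be read from the trajectory $p$.

\begin{proposition}\label{prop.rate}
For the model of Definition~\ref{def.model},
\[
\rho(\bar A)\leq\rho(\bar A_d)\leq\rho(\bar A)^{1/L}.
\]
\end{proposition}

\begin{proof}
Put $u_k=\bar A^k\one$ for $k\geq0$ and $u_k=\one$ for $k<0$. This sequence is non-increasing. We claim that
\[
u_t\leq p(t)\leq u_{\lceil t/L\rceil}.
\]
On the history, all three vectors equal $\one$. If the claim holds before time $t\geq1$, then $u_{t-1}\leq p(t-\ell)\leq u_{\lceil t/L\rceil-1}$ for $\ell=1,\dots,L$. Multiplying by $\Lambda W^{(\ell)}$ and summing over $\ell$ proves it at time $t$.

For $k\geq1$, the row sums of $\bar A_d^{kL}$ are the entries of $p(kL-L+1),\dots,p(kL)$. Hence $\|\bar A^{kL}\|\leq\|\bar A_d^{kL}\|\leq\|\bar A^k\|$. Take roots of order $kL$ and let $k\to\infty$.
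\end{proof}

Example~\ref{ex.cycle} attains the upper bound, since there $\bar A^n=\sigma I$ and $\bar A_d^{nL}=\sigma I$.

\section{Conclusion}\label{sec.concl}

For constant nonnegative weights and finite memory, one trajectory decides the stability of the FJ-MM. Opinions below $1$ appear at the anchored agents and spread to exactly those agents that have a walk to them. Time lags affect when an agent is reached, but not whether it is reached. This is why the FJ-MM and its comparison model obey the same criterion. The proof uses time invariance when it shifts $p$ by $nL$ steps, so it does not, as written, cover the time-varying or random memory proposed in~\cite{RZP}.

\begin{thebibliography}{99}

\bibitem{tutorial} A.~V. Proskurnikov and R.~Tempo, ``A tutorial on modeling and analysis of dynamic social networks. Part I,'' \emph{Annu. Rev. Control}, vol.~43, 2017.

\bibitem{FJ99} N.~E. Friedkin and E.~C. Johnsen, ``Social influence networks and opinion change,'' \emph{Advances in Group Processes}, vol.~16, pp.~1--29, 1999.

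\bibitem{Frasca} P.~Frasca, C.~Ravazzi, R.~Tempo, and H.~Ishii, ``Gossips and prejudices: Ergodic randomized dynamics in social networks,'' in \emph{Proc. IFAC NecSys Workshop}, 2013, pp.~212--219.

\bibitem{Parsegov} S.~E. Parsegov, A.~V. Proskurnikov, R.~Tempo, and N.~E. Friedkin, ``Novel multidimensional models of opinion dynamics in social networks,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~5, 2017.

\bibitem{Taussky} O.~Taussky, ``A recurring theorem on determinants,'' \emph{Amer. Math. Monthly}, vol.~56, pp.~672--676, 1949.

\bibitem{AF} P.~Azimzadeh and P.~A. Forsyth, ``Weakly chained matrices, policy iteration, and impulse control,'' \emph{SIAM J. Numer. Anal.}, vol.~54, 2016; arXiv:1510.03928.

\bibitem{PC} A.~V. Proskurnikov and M.~Cao, ``Modulus consensus in discrete-time signed networks and properties of special recurrent inequalities,'' arXiv:1703.06853, 2017.

\bibitem{PCC} A.~V. Proskurnikov, G.~Calafiore, and M.~Cao, ``Recurrent averaging inequalities in multi-agent control and social dynamics modeling,'' arXiv:1910.14465, 2019.

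\bibitem{PTCF} A.~V. Proskurnikov, R.~Tempo, M.~Cao, and N.~E. Friedkin, ``Opinion evolution in time-varying social influence networks with prejudiced agents,'' in \emph{Proc. IFAC World Congress}, 2017; arXiv:1704.06900.

\bibitem{Azimzadeh} P.~Azimzadeh, ``A fast and stable test to check if a weakly diagonally dominant matrix is a nonsingular M-matrix,'' \emph{Math. Comp.}, vol.~88, 2019; arXiv:1701.06951.

\bibitem{RZP} R.~Raineri, L.~Zino, and A.~Proskurnikov, ``FJ-MM: Friedkin-Johnsen opinion dynamics model with memory and higher-order neighbors,'' \emph{Eur. J. Control}, vol.~86, 101306, 2025. Statements are numbered as in arXiv:2504.06731.

\bibitem{LYW} X.~Liu, W.~Yu, and L.~Wang, ``Stability analysis of positive systems with bounded time-varying delays,'' \emph{IEEE Trans. Circuits Syst. II}, vol.~56, no.~7, pp.~600--604, 2009.

\bibitem{AitRami} M.~Ait Rami, ``Stability analysis and synthesis for linear positive systems with time-varying delays,'' in \emph{Positive Systems}, Lecture Notes in Control and Information Sciences, vol.~389. Springer, 2009.

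\bibitem{SMS} S.~Singh, S.~Moharir, and N.~Sahasrabudhe, ``Opinion dynamics with memory loss and communication delays,'' arXiv:2608.10491, 2026.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}. Cambridge University Press, 1985, Section~5.6.

\bibitem{Baudet} G.~M. Baudet, ``Asynchronous iterative methods for multiprocessors,'' \emph{J. ACM}, vol.~25, no.~2, pp.~226--244, 1978.

\bibitem{FeyzJoh} H.~R. Feyzmahdavian and M.~Johansson, ``Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees,'' arXiv:2109.04522, 2021.

\end{thebibliography}
\end{document}
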